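# Contextual Pricing with Heterogeneous Buyers: A Short Proof via Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lykouris, Nietert, Okoroafor, Podimata, and Zimmert (2025) showed that a seller facing $K$ hidden buyer types and $d$-dimensional contexts can achieve regret $\widetilde O(K\sqrt{dT})$ without knowing $K$, and that regret $\Omega(\sqrt{KdT})$ is unavoidable. We give a short, self-contained proof of both statements. The upper bound, $30K\sqrt{dT}\log T$, holds for their algorithm. It rests on a collision argument: two independent posterior samples often recommend prices with the same true demand, and the lower price then tests both models. The lower bound is a single two-point test that covers all $d\ge1$ and $K\ge2$.

## 1 Introduction

In contextual pricing, a seller offers one item in each of $T$ rounds. She sees the item's features $u_t$, posts a price, and learns only whether the item sold. A buyer of type $\theta$ values the item at $\langle\theta,u_t\rangle$. In a *heterogeneous* market, each buyer's type is a fresh, unobserved draw from an unknown distribution with $K$ atoms.

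At any one context, only $K$ prices can be optimal, so the problem resembles a $K$-armed bandit. However, these prices are unknown, they move with the context, and demand is discontinuous at each of them. Lykouris et al. (2025) overcome these obstacles with an algorithm called perturbed optimistic posterior sampling (POPS). Their analysis passes through disagreement coefficients, an imported decoupling lemma, covers in the Lévy metric, and a coupling of trajectories. We ask:

*Can the guarantee be derived directly from the fact that demand is a decreasing step function?*

### 1.1 Our Contribution

We prove their main theorem in full, with explicit constants. The only outside tools are Hoeffding's lemma and three textbook facts about KL divergence.

**Exploration by collisions (Section 3.1).** If the true demand takes $m$ values, two independently sampled prices share a demand value with probability at least $1/m$. A model that overestimates demand at the higher price then overestimates it at the lower price too. This gives the needed decoupling inequality in a few lines. It replaces the disagreement coefficient, the two lemmas that bound it, and the decoupling lemma of Foster et al. (2021).

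**One potential argument (Section 3.2).** The original proof first assumes that the truth lies in a finite class, and then transfers the result by coupling two runs of the algorithm. We analyze only the actual run. The loss of POPS is Lipschitz in the types and their weights, so a rounded copy of the truth has nearly the same loss on every history. Neither the Lévy metric nor a coupling is needed.

**One two-point test (Appendix A.2).** The original lower bound proves a one-dimensional theorem, lifts it by a Chernoff bound and a simulation, and treats $K=2,3$ separately. We use one family of instances and bound the regret of each round directly.

### 1.2 Related Work

We draw on (I) heterogeneous pricing, (II) posterior sampling, and (III) bandit lower bounds.

**(I) Heterogeneous pricing.** The closest work is Lykouris et al. (2025), which contains the only earlier proof of the theorem that we know. The model, the algorithm, and the use of a prior to adapt to $K$ are theirs. We also keep two of their observations. A model's error is monotone wherever the true demand is constant, and permuting values within coordinates creates hard instances without adding types.

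**(II) Posterior sampling.** POPS is a form of the Feel-Good Thompson sampling of Zhang (2022). Our potential function and regret decomposition are his, as is the idea of absorbing a small misspecification into the potential. Li et al. (2026) develop this analysis into high-probability bounds in terms of a decoupling coefficient. Decoupling by Cauchy–Schwarz over finitely many actions appears in Russo and Van Roy (2016), and Foster et al. (2021) extend it through the disagreement coefficient. Our Lemma 3.2 is an elementary, one-sided substitute for that extension.

**(III) Lower bounds.** Perturbed equal-revenue distributions come from Kleinberg and Leighton (2003) and, for finitely many types, Cesa-Bianchi et al. (2019). Giving a default arm a slight advantage is a standard device (Lattimore and Szepesvári, 2020, Chapter 15). Testing one coordinate at a time is Assouad's method (see Tsybakov, 2009).

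## 2 Setup and Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. Logarithms are natural.

**Problem setup.** The seller knows the horizon $T\ge2$, a type space $\Theta\subseteq[0,1]^d$, and a set $\mathcal U$ of unit vectors with $\langle\theta,u\rangle\in[0,1]$ on $\Theta\times\mathcal U$. She knows neither the type distribution $D_\star$ on $\Theta$ nor its support size $K$. Round $t$ proceeds as follows.

1. An adversary, who may use the entire past, reveals a context $u_t\in\mathcal U$.
2. A hidden type $\theta_t\sim D_\star$ is drawn independently.
3. The seller posts $p_t\in[0,1]$ and observes $y_t=\mathbf 1\{\langle\theta_t,u_t\rangle\ge p_t\}$.

**Benchmark.** Demand, revenue, and gap are
$$\mathsf{dem}(p,u)=\mathbb P_{\theta\sim D_\star}(\langle\theta,u\rangle\ge p),\qquad \mathsf{rev}(p,u)=p\,\mathsf{dem}(p,u),$$
$$\mathsf{gap}(p,u)=\max_{q\in[0,1]}\mathsf{rev}(q,u)-\mathsf{rev}(p,u).$$
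The regret is $R(T)=\sum_{t=1}^T\mathsf{gap}(p_t,u_t)$.

**Standard facts.** We use the following (see, e.g., Tsybakov, 2009; Lattimore and Szepesvári, 2020).

- *Hoeffding's lemma:* if $y\sim\mathrm{Ber}(a)$, then $\mathbb E e^{s(y-a)}\le e^{s^2/8}$ for all real $s$.
- *Pinsker's inequality:* $|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for every event $A$.
- *Chain rule:* for laws $P,Q$ of a finite sequence, $\mathrm{KL}(P\|Q)$ is the $P$-expected sum of the divergences between the one-step conditional laws.
- *Bernoulli bound:* $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le (a-b)^2/(b(1-b))$ for $0<b<1$.

## 3 The Regret of POPS

Let $\varepsilon=1/T$ and $\mathcal P=\{0,\varepsilon,2\varepsilon,\dots,1\}$. POPS selects a price in $\mathcal P$ and subtracts a random discount $\delta\sim\mathrm{Unif}[0,\varepsilon]$. A type distribution $D$, which we call a *model*, therefore predicts a sale with probability
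$$f_D(p,u)=\mathbb E_{\theta\sim D}\,\phi(\langle\theta,u\rangle-p),\qquad \phi(x)=\mathbb P(x\ge-\delta)=\min\{1,[1+x/\varepsilon]_+\}.\tag{1}$$
This is nonincreasing in $p$. Let $V_D(u)=\max_{p\in\mathcal P}p f_D(p,u)$, and let $\mathsf{br}_D(u)$ be a maximizer chosen by a fixed rule. We write $f_\star$ and $V_\star$ when $D=D_\star$.

> **Algorithm 1: POPS** (Lykouris et al., 2025)
>
> **Input:** a finitely supported prior $\mu_1$ on models and a parameter $\lambda>0$. In each round $t\in[T]$:
> 1. Observe $u_t$. Draw $D_t\sim\mu_t$ and $\delta_t\sim\mathrm{Unif}[0,\varepsilon]$ independently.
> 2. Set $\hat p_t=\mathsf{br}_{D_t}(u_t)$, post $p_t=[\hat p_t-\delta_t]_+$, and observe $y_t$.
> 3. Set $\mu_{t+1}(D)\propto\mu_t(D)e^{-\ell_t(D)}$, where $\ell_t(D)=(f_D(\hat p_t,u_t)-y_t)^2-\lambda V_D(u_t)$.

**Parameters.** Take $\lambda=\sqrt{d/T}$. Cut $[0,1]^d$ into $T^{3d}$ cubes of side $T^{-3}$, and fix a representative point of $\Theta$ in each cube that meets $\Theta$. To sample a model from $\mu_1$, first choose $k\in[T]$ uniformly. Then choose uniformly a list of $k$ representatives, with repetition allowed, and a list of $k$ nonnegative weights that are multiples of $T^{-2}$ and sum to one. These choices do not depend on $K$.

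**Theorem 3.1.** *With these parameters, POPS satisfies*
$$\mathbb E R(T)\le 30K\sqrt{dT}\log T$$
*for every $D_\star$ and every adversary. Conversely, let $K\ge2$, $T\ge dK^3$, and $\Theta=[0,1]^d$, and let the contexts be independent, uniformly random standard basis vectors. Then every policy, even one that knows $K$, has*
$$\mathbb E R(T)\ge\sqrt{KdT}/800$$
*for some $D_\star$ with exactly $K$ types.*

The range $T\ge dK^3$ contains the range $T\ge 8dK^3\log(2d)$ of the original theorem. We prove the upper bound here and the lower bound in Appendix A.2.

### 3.1 Warm-Up: Two Samples at One Context

A sampled model may overstate demand at the price it recommends. We show that, on average, this error is also visible at the price recommended by an independent sample.

**Lemma 3.2 (Collisions).** *Let $g:\mathcal P\to[0,1]$ take at most $m$ values. Let $(f,p)$ be a random pair, where $f:\mathcal P\to[0,1]$ is nonincreasing and $p\in\mathcal P$, and let $(f',p')$ be an independent copy. Then*
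$$\mathbb E[f(p)-g(p)]_+\le\varepsilon+\sqrt{m\log(1/\varepsilon)\,\mathbb E\big[(f(p')-g(p'))^2\big]}.$$

*Proof.* Fix $s>0$. Let $A$ be the event $f(p)-g(p)>s$, let $A'$ be the same event for the copy, and put $\pi(s)=\mathbb P(A)$. Summing over the values $a$ of $g$, independence and Cauchy–Schwarz give
$$\mathbb P\big(A,\ A',\ g(p)=g(p')\big)=\sum_a\mathbb P\big(A,\ g(p)=a\big)^2\ge\frac{\pi(s)^2}{m}.$$
By symmetry, outcomes with $p'\le p$ carry at least half of this probability. On those outcomes, $f(p')-g(p')\ge f(p)-g(p)>s$. Hence
$$\mathbb E\big[(f(p')-g(p'))^2\big]\ge\int_0^1 2s\,\mathbb P\big(f(p')-g(p')>s\big)\,ds\ge\frac1m\int_0^1 s\,\pi(s)^2\,ds.$$
The claim follows because, again by Cauchy–Schwarz,
$$\mathbb E[f(p)-g(p)]_+=\int_0^1\pi(s)\,ds\le\varepsilon+\Big(\int_\varepsilon^1\frac{ds}{s}\Big)^{1/2}\Big(\int_0^1s\,\pi(s)^2\,ds\Big)^{1/2}.\qquad\square$$

### 3.2 The General Case

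We need three consequences of formula (1). Each is a counting or rounding step, carried out in Appendix A.1.

**Lemma 3.3 (Rounding).** *Suppose $K,d\le T$.*

*(a) For each $u$, the function $f_\star(\cdot,u)$ takes at most $2K+1$ values on $\mathcal P$.*

*(b) Some model $D^\circ$ has $\mu_1(D^\circ)\ge T^{-6dK}$ and $\|f_{D^\circ}-f_\star\|_\infty\le2/T$.*

*(c) For all $u$ and $p\in\mathcal P$, we have $\mathbb E_\delta\,\mathsf{gap}([p-\delta]_+,u)\le V_\star(u)-pf_\star(p,u)+2\varepsilon$.*

*Proof of Theorem 3.1, upper bound.* Since $R(T)\le T$, we may assume $K,d\le T$. In particular, $\lambda\le1$. Put $m=2K+1$ and
$$W_t=\mathbb E_{D\sim\mu_1}\exp\sum_{s=1}^t\big(\ell_s(D_\star)-\ell_s(D)\big),\qquad W_0=1.$$
The loss $\ell_s(D_\star)$ is defined whether or not $D_\star$ lies in the support of $\mu_1$.

**The potential stays large.** By Lemma 3.3(b), $|\ell_s(D^\circ)-\ell_s(D_\star)|\le(2+\lambda)\cdot2/T\le6/T$ in every round. Keeping only the term $D=D^\circ$ gives, on every history,
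$$\log W_T\ge-6dK\log T-6.\tag{2}$$

**Regret lowers the potential.** Fix $t$. Let $\mathbb E_t$ condition on all earlier rounds and on $u_t$, which we drop from the notation. Let $D\sim\mu_t$ be a fresh sample, independent of $(D_t,\delta_t,\theta_t)$ under this conditioning. Set
$$r_t=V_\star-\mathbb E_t[\hat p_tf_\star(\hat p_t)],\qquad \Delta=f_D(\hat p_t)-f_\star(\hat p_t),\qquad B=\lambda(V_D-V_\star).$$
By the update rule, $W_t/W_{t-1}$ is the average over $D$ of $e^{\ell_t(D_\star)-\ell_t(D)}$. The exponent is
$$\ell_t(D_\star)-\ell_t(D)=B-\Delta^2+2\Delta\big(y_t-f_\star(\hat p_t)\big).$$
Given $D$ and $D_t$, we have $y_t\sim\mathrm{Ber}(f_\star(\hat p_t))$. So $\log x\le x-1$ and Hoeffding's lemma yield
$$\mathbb E_t\log\frac{W_t}{W_{t-1}}\le\mathbb E_t\,e^{B-\Delta^2/2}-1\le\mathbb E_tB-\tfrac18\mathbb E_t\Delta^2+3\lambda^2.\tag{3}$$
The last step uses $e^x\le1+x+x^2$ for $x\le1$, together with $(B-\Delta^2/2)^2\le3B^2+\frac38\Delta^4\le3\lambda^2+\frac38\Delta^2$.

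The pairs $(f_D,\mathsf{br}_D)$ and $(f_{D_t},\hat p_t)$ are independent copies of each other. Thus $\mathbb E_tV_D=\mathbb E_t[\hat p_tf_{D_t}(\hat p_t)]$, and by Lemma 3.3(a) we can apply Lemma 3.2 with $g=f_\star$:
$$\begin{aligned}
\mathbb E_tB&=\lambda\,\mathbb E_t\big[\hat p_t\big(f_{D_t}(\hat p_t)-f_\star(\hat p_t)\big)\big]-\lambda r_t\\
&\le\lambda(\varepsilon-r_t)+\lambda\sqrt{m\log T\cdot\mathbb E_t\Delta^2}\\
&\le\lambda(\varepsilon-r_t)+2\lambda^2m\log T+\tfrac18\mathbb E_t\Delta^2.
\end{aligned}$$
The final line is the AM–GM inequality. Substituting into (3) cancels $\mathbb E_t\Delta^2$ and leaves
$$r_t\le\varepsilon+\lambda(2m\log T+3)-\frac1\lambda\,\mathbb E_t\log\frac{W_t}{W_{t-1}}.$$

**Summing.** Lemma 3.3(c) gives $\mathbb E_t\,\mathsf{gap}(p_t,u_t)\le r_t+2\varepsilon$. Sum over $t$, telescope, and apply (2):
$$\begin{aligned}
\mathbb ER(T)&\le3+\lambda T(2m\log T+3)+\frac{6dK\log T+6}{\lambda}\\
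&\le\sqrt{dT}\,\big((10K+2)\log T+12\big)\le30K\sqrt{dT}\log T.\qquad\square
\end{aligned}$$

**Remark 3.4 (Why $K$ need not be known).** Collisions cost order $\lambda KT\log T$, and the prior costs order $dK\log T/\lambda$. Both terms are linear in $K$, so one value of $\lambda$ balances them for every $K$.

## 4 Discussion

Exploration in this problem depends on two properties: every candidate demand is monotone, and the true demand takes few values. Lemma 3.2 uses nothing else. The linear valuation model enters only through the count in Lemma 3.3(b).

Our proof leaves two limitations of the original theorem in place. The bounds differ by a factor of $\sqrt K$, up to a logarithm, and POPS maintains exponentially many models.

## References

Cesa-Bianchi, N., Cesari, T., and Perchet, V. (2019). Dynamic pricing with finitely many unknown valuations. In *Algorithmic Learning Theory*. arXiv:1807.03288.

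Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *Symposium on Foundations of Computer Science*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, X., Zhao, Q., and Gu, Q. (2026). High-probability regret bounds for Feel-Good Thompson sampling. arXiv:2610.19513.

Lykouris, T., Nietert, S., Okoroafor, P., Podimata, C., and Zimmert, J. (2025). Contextual dynamic pricing with heterogeneous buyers. In *Advances in Neural Information Processing Systems*. arXiv:2512.09513.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

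Zhang, T. (2022). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2):834–857.

## Appendix A: Proofs for Section 3

### A.1 Rounding (Proof of Lemma 3.3)

(a) Fix a value $v$. As $p$ increases through $\mathcal P$, the quantity $\phi(v-p)$ changes at most twice, because $(v,v+\varepsilon)$ contains at most one grid point. A mixture of $K$ such functions changes at most $2K$ times.

(b) Move each type of $D_\star$ to the representative of its cube. Since $\phi$ is $T$-Lipschitz, this changes (1) by at most $T\cdot\sqrt d\,T^{-3}\le1/T$. Next, round the first $K-1$ weights down to multiples of $T^{-2}$ and give the remainder to the last type. This moves mass at most $KT^{-2}\le1/T$, so it changes (1) by at most $1/T$. There are at most $T^{3dK}$ lists of $K$ representatives and at most $(T^2+1)^{K-1}\le T^{3(K-1)}$ lists of weights. The resulting model therefore has prior mass at least $T^{-1-3dK-3(K-1)}\ge T^{-6dK}$.

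(c) If a price $x$ rounds down to $q\in\mathcal P$, then $\mathsf{rev}(x,u)\le(q+\varepsilon)f_\star(q,u)\le V_\star(u)+\varepsilon$. The random price $[p-\delta]_+$ is at least $p-\varepsilon$, and it sells with probability $f_\star(p,u)$ because values are nonnegative. Its expected revenue is thus at least $pf_\star(p,u)-\varepsilon$. $\square$

### A.2 A Two-Point Test (Proof of Theorem 3.1, Lower Bound)

Let $\eta=\frac1{20}\sqrt{dK/T}$, so that $\eta\le\frac1{20K}$. Let $J$ be the set of odd integers in $[K/4,3K/4]$. Then $|J|\ge K/8$, since $1\in J$ for $K\le3$ and $|J|\ge\lfloor K/4\rfloor$ in general.

**Value distributions.** For $0\le i\le K$, put $q_i=i/K-\eta\,\mathbf 1\{i\in J\}$. Give type $i\in[K]$ the weight $w_i=q_i-q_{i-1}>0$ and the value
$$v_i=\frac1{\max\{10q_i,\ 1+5q_i\}}\quad(i<K),\qquad v_K=\frac{1+\eta}{10}.$$
Then $1>v_1>\dots>v_K>\frac1{10}$, because the $q_i$ increase and $v_{K-1}\ge\frac1{10(1-1/K)}>v_K$. Call this value distribution $Q_0$. Its demand at $v_i$ is $q_i$. For $i<K$ we have $v_iq_i\le\frac1{10}$, with equality when $q_i\ge\frac15$, and in particular when $i\in J$.

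For $j\in J$, obtain $Q_j$ by exchanging the values of types $j$ and $j+1$, whose weights are $\frac1K-\eta$ and $\frac1K+\eta$. This raises demand from $q_j$ to $q_j+2\eta$ on $I_j=(v_{j+1},v_j]$ and changes it nowhere else.

- Under $Q_0$, the price $v_K$ earns $\frac{1+\eta}{10}$, while prices in $I_j$ earn at most $\frac1{10}$.
- Under $Q_j$, the price $v_j$ earns at least $\frac{1+2\eta}{10}$, while prices outside $I_j$ earn at most $\frac{1+\eta}{10}$.

The corresponding gap functions therefore satisfy
$$\mathsf{gap}_{Q_0}(p)\ge\frac\eta{10}\mathbf 1\{p\in I_j\},\qquad \mathsf{gap}_{Q_j}(p)\ge\frac\eta{10}\mathbf 1\{p\notin I_j\}.\tag{4}$$

**A random instance.** Draw $z_1,\dots,z_d$ independently, each equal to $0$ with probability $\frac12$ and otherwise uniform on $J$. Start with the types $(v_i,\dots,v_i)\in[0,1]^d$ and weights $w_i$. For each $c$ with $z_c\ne0$, exchange the $c$-th coordinates of types $z_c$ and $z_c+1$. The resulting $D_\star$ has exactly $K$ types, and its value distribution at the basis vector $\mathbf e_c$ is $Q_{z_c}$.

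**Regret in one round.** Fix $t$ and $c$. Condition on $u_t=\mathbf e_c$ and on all $z_{c'}$ with $c'\ne c$. This affects neither the law of $z_c$ nor that of the earlier contexts. For $j\in J\cup\{0\}$, let $P_j$ be the law of $\big((u_s,p_s,y_s)_{s<t},\,p_t\big)$ when $z_c=j$, and let $\mathbb E_j$ be the corresponding expectation.

For $j\in J$, let $N_j$ count the rounds $s<t$ with $u_s=\mathbf e_c$ and $p_s\in I_j$. The one-step conditional laws under $P_0$ and $P_j$ differ only for the purchase bits of these rounds. Since $q_j+2\eta\in[\frac14,\frac45]$, the chain rule and the Bernoulli bound give
$$\mathrm{KL}(P_0\|P_j)\le25\eta^2\,\mathbb E_0N_j.$$
The intervals $I_j$ are disjoint, so $\sum_{j\in J}\mathbb E_0N_j\le T/d$. By the inequalities of Pinsker and Jensen,
$$\frac1{|J|}\sum_{j\in J}\big(P_0(p_t\in I_j)+P_j(p_t\notin I_j)\big)\ge1-\sqrt{\frac{25\eta^2T}{2d|J|}}\ge\frac12.$$
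Combining this with (4), the conditional expected gap in round $t$ is
$$\frac1{2|J|}\sum_{j\in J}\big(\mathbb E_0\,\mathsf{gap}_{Q_0}(p_t)+\mathbb E_j\,\mathsf{gap}_{Q_j}(p_t)\big)\ge\frac\eta{40}.$$
Remove the conditioning and sum over $t$. The expected regret, averaged over $z$, is at least $\eta T/40=\sqrt{KdT}/800$. Some fixed $z$ therefore has at least this expected regret. $\square$
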